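\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite,tikz}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bSig}{{\boldsymbol\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the Computational Threshold of the Null Space Constant for $\ell_p$ Minimization, Assuming Clique Is Hard}
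\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $M\times N$ sensing matrix $\bA$, $\ell_p$ minimization $(p\in[0,1])$ recovers all $k$-sparse signals exactly when the null space constant $\gamma(\ell_p,\bA,k)$ is below $1$. For $p<1$ this criterion comes with no efficient algorithm. We determine how small the constant must be before one exists, in the worst case over matrices with $M=\lceil N^\theta\rceil$ rows, for any fixed $0<\theta<1$. We assume that there is no exponent $b$ such that cliques of every fixed size can be detected in randomized time $O(n^b)$. The answer is $M^{p-1}$, up to a logarithmic factor. Below this value linear programming succeeds. Under the bound $(1+\eps)(M/\log^2N)^{p-1}$ no polynomial-time algorithm succeeds, even if the bound is imposed for all $p$ at once. The hard signals have constant sparsity, while the hard matrices satisfy $\gamma(\ell_1,\bA,K)\le1+\eps$ with $K$ of order $M/\log N$, the largest order possible. Under the same assumption, the sparsity level that $\ell_p$ minimization recovers cannot be approximated in polynomial time within a factor $M/\log^2N$.

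\textbf{Keywords:} Sparse recovery, null space constant, $\ell_p$ minimization, computational threshold, lossless expander.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sparse recovery asks for a vector $\bx^*\in\mathbb{R}^N$ with at most $k$ nonzero entries, given a sensing matrix $\bA\in\mathbb{R}^{M\times N}$ with $M<N$ and the measurements $\by=\bA\bx^*$. A much studied family of estimators is $\ell_p$ minimization,
\begin{equation}\label{lpmin}
\underset{\bx}{\operatorname{argmin}}\ \sum_{i=1}^N|x_i|^p\ \ \textrm{subject to}\ \ \bA\bx=\by,
\end{equation}
where $0\le p\le1$ and $0^0=0$. At $p=0$ it looks for the sparsest solution and is NP-hard \cite{Natarajan}. At $p=1$ it is a linear program. The exponents in between can recover more signals than the linear program \cite{Chartrand,Wang}, but they also lead to NP-hard problems \cite{Ge}. One number decides whether \eqref{lpmin} recovers all $k$-sparse signals.

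\begin{definition}\label{def_nsc}
The null space constant $\gamma(\ell_p,\bA,k)\in[0,\infty]$ is the supremum of
\[
\sum_{i\in S}|z_i|^p\Big/\sum_{i\notin S}|z_i|^p
\]
over all sets $S$ with $\#S\le k$ and all nonzero $\bz$ in the null space $\mathcal{N}(\bA)$.
\end{definition}

Every $k$-sparse $\bx^*$ is the unique solution of \eqref{lpmin} if and only if $\gamma(\ell_p,\bA,k)<1$, and the constant is non-decreasing in $p$ \cite{Gribonval,ChenGu}. Chen and Gu \cite{ChenGu} proved that, as long as it is finite, the constant is continuous in $p$ and strictly increasing in $k$. Hence the largest recoverable sparsity level $k_p^*(\bA)$ forms a staircase that descends by unit steps as $p$ goes from $0$ to $1$. Linear programming reaches the lowest step. The practical value of the higher steps depends on whether some efficient algorithm reaches them, a question raised for non-convex penalties in \cite{ChenGu14}.

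The reductions in \cite{Natarajan,Ge} do not settle this question, since they give no control of the null space constant. Two recent results come closer. Kudria and Luo \cite{Kudria} prove that lattice decoding stays NP-hard, under randomized reductions, at any fixed fraction of the minimum distance. Lin, Mirrokni, and Woodruff \cite{LMW} show, under a small-set expansion hypothesis, that the output sparsity in sparse least squares cannot be bounded by a sublinear power of the restricted condition number. Other works concern the evaluation of a given matrix. Computing the null space constant is NP-hard \cite{Tillmann}. Inapproximability is known for the sparsest vector of a real subspace \cite{BGLR} and for subspace distortion \cite{Bhattiprolu}, and \cite{SVP} treats the analogous problems for lattices and codes. To our knowledge, these works do not determine which values of the null space constant permit efficient recovery.

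In this paper we determine these values for $M=\lceil N^\theta\rceil$ and any fixed $0<\theta<1$, under a standard hypothesis on the clique problem. The threshold for efficient recovery is $M^{p-1}$, up to a factor $(1+\eps)(\log N)^{2(1-p)}$, uniformly in $p$. For every fixed $p<1$ it is polynomially smaller than the threshold $1$ for exact recovery, and it is attained by $\ell_1$ minimization. In the worst case, the staircase can have the greatest possible order of height on all of $[0,1-\eps]$ and still be of no use to a polynomial-time algorithm.

\section{Main Contribution}
\label{sec:contribution}

We write $[n]=\{1,\dots,n\}$, and $\bz_S$ denotes the restriction of $\bz$ to $S$. The least number of linearly dependent columns of $\bA$ is $\mathrm{Spark}(\bA)$. Two lemmas are used. The first compares different exponents by standard applications of H\"older's inequality.

\begin{lemma}\label{lem_compare}
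Let $\bA\in\mathbb{R}^{M\times N}$ with $M<N$.
\begin{itemize}
\item[1)] For $p\in[0,1]$ and $1\le k\le K$, $\ \gamma(\ell_p,\bA,k)\le(k/K)^{1-p}\,\gamma(\ell_1,\bA,K)$.
\item[2)] For $p\in(0,1]$, $\ \gamma(\ell_1,\bA,k)^p\le M^{1-p}\,\gamma(\ell_p,\bA,k)$.
\end{itemize}
\end{lemma}

\begin{proof}
See Section~\ref{ssec:compare}.
\end{proof}

The second lemma is the main tool. It provides a polynomially unbalanced lossless expander of constant degree that is invariant under a large abelian group.

\begin{lemma}\label{lem_exp}
Let $1/\eta$ be a positive integer and let $0<\delta\le1$. There is an integer $D$ with the following property. For every fixed $c\ge1$ and all large $n$, one can sample in time $O(n^2)$ an abelian group $G$ with $n^c\le\#G\le n^{c+1}$, an integer $Q\le n^\delta$, and maps $h_s:[n]\to G$ and $f_s:[n]\to[Q]$ for $s\in[D]$, such that the following holds with probability $1-o(1)$. For every $X\subset[n]\times G$ with $\#X\le\#G/n$, the sets
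\[
\Gamma(a,g)=\{(s,\ f_s(a),\ g+h_s(a)):s\in[D]\},\qquad(a,g)\in X,
\]
have pairwise disjoint subsets of size $(1-\eta)D$.
\end{lemma}

\begin{proof}
See Section~\ref{ssec:exp}.
\end{proof}

\begin{remark}
The proof combines a spectral estimate with a small random expander, as Golowich \cite{Golowich} and Cohen, Roth, and Ta-Shma \cite{CRT} do. Applied directly, that approach would need $Q$ to be at least of order $\sqrt n$. An additional hashing step makes every $\delta>0$ possible.
\end{remark}

All hardness results below rest on the following hypothesis.

\begin{hypothesis}\label{hyp}
For every $b$ there is an integer $t$ such that no bounded-error randomized algorithm decides in time $O(n^b)$ whether a graph on $n$ vertices has a clique of size $t$.
\end{hypothesis}

This is a randomized form of the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$, in which the algorithm may depend on $t$. It follows from the randomized exponential time hypothesis by the usual reduction \cite{CHKX}.

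Let $\mathcal{A}_\theta$ be the set of $M\times N$ matrices with $M=\lceil N^\theta\rceil<N$ whose entries are integers of magnitude at most $N$. A \emph{decoder} is any randomized algorithm with input $(\bA,\by,k)$. It \emph{recovers} $\bx^*$ if it outputs $\bx^*$ with probability at least $2/3$ when $\by=\bA\bx^*$.

\begin{theorem}\label{thm_main}
Assume Hypothesis~\ref{hyp}. For every $\eps\in(0,1)$ there is $\kappa>0$, depending only on $\eps$, with the following property. For every $\theta\in(0,1)$ and $b\ge1$ there is a constant $k$ such that no decoder with running time $O(N^b)$ recovers every $k$-sparse $\bx^*\in\{0,1\}^N$, for all sufficiently large $N$ and all $\bA\in\mathcal{A}_\theta$ that satisfy
\begin{equation}\label{promise}
\gamma(\ell_1,\bA,K)\le1+\eps,\qquad K=\lfloor\kappa M/\log N\rfloor.
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{ssec:main}.
\end{proof}

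\begin{remark}
By Lemma~\ref{lem_compare}.1), a matrix that satisfies \eqref{promise} has
\[
k_p^*(\bA)\ge\lfloor K/8\rfloor\quad\textrm{for all }p\le1-\eps,
\]
because $(1+\eps)8^{-\eps}<1$. So $\ell_p$ minimization recovers all signals with sparsity of order $M/\log N$, while a decoder with a given polynomial running time already fails at some constant sparsity.
\end{remark}

\begin{remark}
The three parameters of Theorem~\ref{thm_main} cannot be improved.

First, $1+\eps$ cannot be replaced by a number below $1$, since linear programming would then succeed.

Second, $K$ has the largest possible order. If $\gamma(\ell_1,\bA,K)\le2$, then $\gamma(\ell_{1/2},\bA,\lfloor K/5\rfloor)<1$ by Lemma~\ref{lem_compare}.1). Recovery of all $j$-sparse signals by $\ell_p$ minimization requires $M\ge c_1pj\log(N/(c_2j))$ with absolute constants $c_1,c_2$ \cite{FPRU}. Hence $K=O(M/\log N)$ for fixed $\theta$.

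Third, the statement is false for $M=N^{1-o(1)}$ and large $b$. Condition \eqref{promise} gives $\mathrm{Spark}(\bA)>K$. In the spirit of \cite{Berman}, split the columns into groups of size at most $\lfloor K/k\rfloor$ and solve the linear system on every union of $k$ groups. For fixed $k$ this finds $\bx^*$ after solving $O((N/K)^k)=N^{o(1)}$ systems.
\end{remark}

We can now locate the threshold for every exponent.

\begin{theorem}\label{thm_threshold}
Let $\theta,\eps\in(0,1)$.
\begin{itemize}
\item[1)] If $\gamma(\ell_p,\bA,k)<M^{p-1}$ for at least one $p\in(0,1]$, then $\ell_1$ minimization recovers every $k$-sparse signal.
\item[2)] Assume Hypothesis~\ref{hyp}. No polynomial-time decoder recovers every $k$-sparse $\bx^*\in\{0,1\}^N$, for all sufficiently large $N$ and all pairs $(\bA,k)$ with $\bA\in\mathcal{A}_\theta$ and
\begin{equation}\label{allp}
\gamma(\ell_p,\bA,k)\le(1+\eps)\left(\frac{M}{\log^2N}\right)^{p-1}\quad\textrm{for all }p\in[0,1].
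\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{ssec:threshold}.
\end{proof}

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[x=7.5cm,y=4.2cm]
\fill[gray!25] (0,0)--(1,0)--(0,1)--cycle;
\draw[->] (0,0)--(1.08,0) node[right]{$p$};
\draw[->] (0,0)--(0,1.12) node[above]{$\alpha$};
\draw[thick] (0,1)--(1,0);
\node[below left] at (0,0) {$0$};
\node[below] at (1,0) {$1$};
\node[left] at (0,1) {$1$};
\node[align=center] at (0.31,0.2) {\small exact recovery,\\ \small but no efficient decoder};
\node[align=center] at (0.72,0.72) {\small linear programming\\ \small succeeds};
\end{tikzpicture}
\caption{Recovery under the condition $\gamma(\ell_p,\bA,k)\le M^{-\alpha}$ for $\bA\in\mathcal{A}_\theta$, assuming Hypothesis~\ref{hyp}.}\label{fig}
\end{center}
\end{figure}

\begin{remark}
For fixed $p\in(0,1)$, the condition $\gamma(\ell_p,\bA,k)\le M^{-\alpha}$ permits efficient recovery if $\alpha>1-p$. Under Hypothesis~\ref{hyp}, it does not if $\alpha<1-p$. This is shown in Fig.~\ref{fig}. Near $p=1$ the logarithmic gap disappears. For $p=1-u/\log M$ with $u\ge0$ fixed, the bound in part 1) equals $e^{-u}$ and the bound in part 2) tends to $(1+\eps)e^{-u}$, so the threshold is exactly $e^{-u}$.
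\end{remark}

Finally, the same construction shows that the height of the staircase cannot be estimated.

\begin{theorem}\label{thm_verify}
Assume Hypothesis~\ref{hyp}. Let $\theta,\eps\in(0,1)$ and let $K$ be as in \eqref{promise}. For every $b\ge1$ there is a constant $k$ such that no bounded-error randomized algorithm with running time $O(N^b)$ distinguishes, for all sufficiently large $\bA\in\mathcal{A}_\theta$, between
\[
\mathrm{Spark}(\bA)\le k\qquad\textrm{and}\qquad\gamma(\ell_1,\bA,K)\le\eps.
\]
\end{theorem}

\begin{proof}
See Section~\ref{ssec:verify}.
\end{proof}

\begin{remark}
For every $p\in[0,1]$ we have $k_p^*(\bA)<k$ in the first case and $k_p^*(\bA)\ge K$ in the second. Under Hypothesis~\ref{hyp}, therefore, $1+k_p^*(\bA)$ cannot be approximated in polynomial time within a factor $M/\log^2N$. A factor $1+M/2$ is trivial, since $k_p^*(\bA)\le M/2$.
\end{remark}

\section{Proofs}
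\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem_compare}}
\label{ssec:compare}

\begin{proof}
1) We may assume that $\gamma=\gamma(\ell_1,\bA,K)$ is finite. Let $\bz\in\mathcal{N}(\bA)$ be nonzero, order its entries by decreasing magnitude, and put $h=\sum_{i\le K}|z_i|$. For $i>K$ we have $|z_i|\le h/K$, so $|z_i|^p\ge|z_i|(h/K)^{p-1}$. Therefore
\[
\gamma\sum_{i>k}|z_i|^p\ge(h/K)^{p-1}\,\gamma\sum_{i>K}|z_i|\ge K^{1-p}h^p.
\]
On the other hand, $\sum_{i\le k}|z_i|^p\le k^{1-p}h^p$.

2) Every $\bz\in\mathcal{N}(\bA)$ is a sum of null vectors of minimal support whose nonzero entries agree in sign with those of $\bz$ \cite{Rockafellar}. Both $\|\bz_S\|_1$ and $\|\bz_{S^c}\|_1$ are additive over such a sum. So we may assume that $\bz$ has minimal support, and hence at most $M+1$ nonzero entries. If $\bz_S\ne{\bf 0}$, at most $M$ of them lie outside $S$, and
\[
\|\bz_S\|_1^p\le\sum_{i\in S}|z_i|^p\le\gamma(\ell_p,\bA,k)\sum_{i\notin S}|z_i|^p\le\gamma(\ell_p,\bA,k)M^{1-p}\|\bz_{S^c}\|_1^p.\qedhere
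\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem_exp}}
\label{ssec:exp}

\begin{proof}
Put $P=4/\eta$, $J=\lceil36P/\delta\rceil$, and $D=JP^J$. Choose a prime $d\in[n^{\delta/4}/2,n^{\delta/4}]$ and put $Q=d^4$. Let $m$ be the least integer with $d^m\ge n^c$, and let $G=\mathbb{F}_d^m$. Then $m$ is bounded as $n\to\infty$. For large $n$ we have $m<d$, $P<d$, and
\begin{equation}\label{small}
2^Jd^{-J/(3P)}\le n^{-2}.
\end{equation}

Take independent uniformly random maps $\varphi_j:[n]\to\mathbb{F}_d$ and $\phi_j:[n]\to[Q]$ for $j\in[J]$. With probability $1-o(1)$ they have two properties.
\begin{itemize}
\item[(a)] For all $Z_1,\dots,Z_J\subset\mathbb{F}_d$ of size at most $d^{2/3}$, fewer than $d$ elements $a\in[n]$ satisfy $\varphi_j(a)\in Z_j$ for at least $J/P$ indices $j$.
\item[(b)] Every $W\subset[n]$ with $\#W\le d^2$ satisfies $\sum_j\#\phi_j(W)\ge(1-1/P)J\,\#W$.
\end{itemize}
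For (a), fix the sets $Z_j$. A given $a$ satisfies the condition with probability at most $n^{-2}$ by \eqref{small}. So (a) fails with probability at most $(d+1)^{Jd^{2/3}}n^dn^{-2d}=o(1)$. For (b), fix $W$ of size $w$ and reveal the $Jw$ values one by one. Each repeats an earlier value of the same map with conditional probability at most $d^{-2}$. So $W$ violates (b) with probability at most $2^{Jw}d^{-2Jw/P}\le n^{-2w}$, and the sum over all nonempty $W$ is $o(1)$.

Let $\psi(x)=(x,x^2,\dots,x^m)\in G$ for $x\in\mathbb{F}_d$. Identify $s\in[D]$ with a pair $(\sigma,j)\in[P]^J\times[J]$, and define
\[
h_s(a)=h_\sigma(a)=\sum_{i=1}^J\sigma_i\,\psi(\varphi_i(a)),\qquad f_s(a)=\phi_j(a).
\]

Weil's bound \cite[Theorem~5.38]{Lidl} gives $|\sum_x\chi(\psi(x))|\le(m-1)\sqrt d$ for every nontrivial character $\chi$ of $G$. Let $U,V\subset G$ have size at most $\#G/d$, and let $\alpha\in\mathbb{F}_d$ be nonzero. Expanding in characters and using Parseval's identity, we get
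\begin{align}
\#\{(u,x)\in U\times\mathbb{F}_d:u+\alpha\psi(x)\in V\}&\le\frac{d\,\#U\,\#V}{\#G}+(m-1)\sqrt{d\,\#U\,\#V}\nonumber\\
&\le m\sqrt d\ \frac{\#U+\#V}{2}.\label{mixing}
\end{align}

Now fix a nonempty $X$ with $\#X\le\#G/n$. Say that $(a,g)\in X$ \emph{visits} the points $(\sigma,g+h_\sigma(a))$, $\sigma\in[P]^J$. For a point $\pi=(\sigma,u)$, let $W(\pi)$ be the set of first components of its visitors, and put $w(\pi)=\#W(\pi)$. A visitor of $\pi$ is determined by its first component, so $w(\pi)$ is the number of visitors and $\sum_\pi w(\pi)=P^J\#X$. Let $Z_j(\pi)$ be the set of $x\in\mathbb{F}_d$ such that
\[
w\big(\sigma',\ u+(\sigma'_j-\sigma_j)\psi(x)\big)\ge w(\pi)
\]
for some $\sigma'$ that differs from $\sigma$ exactly in coordinate $j$.

For an integer $y\ge1$ let $U_y=\{\pi:w(\pi)\ge y\}$. For each $\sigma$, the slice of $U_y$ with first component $\sigma$ has at most $\#X\le\#G/d$ points. Apply \eqref{mixing} to all ordered pairs of slices whose indices differ exactly in coordinate $j$. This gives $\sum_{\pi\in U_y}\#Z_j(\pi)\le Pm\sqrt d\,\#U_y$. Summing over $y$,
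\begin{equation}\label{weighted}
\sum_\pi w(\pi)\,\#Z_j(\pi)\le Pm\sqrt d\,\sum_\pi w(\pi).
\end{equation}

Choose $(a,g)\in X$, $\sigma$, and $j$ independently and uniformly, and let $\pi=(\sigma,g+h_\sigma(a))$. The law of $\pi$ is proportional to $w$. Given $\pi$, the pair $(a,j)$ is uniform on $W(\pi)\times[J]$. If $w(\pi)>d^2$, then one of the following events occurs.
\begin{itemize}
\item $\varphi_j(a)\notin Z_j(\pi)$. Then $w(\pi)$ is strictly larger than the value of $w$ at the other $P-1$ points that $(a,g)$ visits as $\sigma_j$ varies. When everything else is fixed, this holds for at most one $\sigma_j$. The probability is at most $1/P$.
\item $\#Z_i(\pi)>d^{2/3}$ for some $i$. By \eqref{weighted} and Markov's inequality, the probability is at most $JPm\,d^{-1/6}$.
\item $w(\pi)>d^2$, all $Z_i(\pi)$ have size at most $d^{2/3}$, and $\varphi_j(a)\in Z_j(\pi)$. By (a), the probability is at most $1/d+1/P$.
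\end{itemize}
For large $n$, therefore, $w(\pi)>d^2$ has probability at most $3/P$. By (b),
\[
\#\bigcup_{(a,g)\in X}\Gamma(a,g)=\sum_\pi\sum_j\#\phi_j(W(\pi))\ge\Big(1-\frac1P\Big)\Big(1-\frac3P\Big)JP^J\#X\ge(1-\eta)D\,\#X.
\]
The same bound holds for every subset of $X$, and $(1-\eta)D$ is an integer. Hall's theorem gives the disjoint subsets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}
\label{ssec:main}

We write the clique problem as a linear system and connect many copies of it through shared variables, as in a Tanner code \cite{Tanner}. Expansion controls the $\ell_1$ mass of null vectors, as in \cite{Berinde}. Here it forces a concentrated null vector to look like a multiple of a true clique in most copies. The product over the parts of the clique is related to the gadget in \cite{Lin}. Since $G$ is abelian, all parts can share a single copy of $G$, and this is what allows $\theta$ to be close to $1$.

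We use one known fact about random matrices. For each $\tau\in(0,1)$ there is $\beta(\tau)\in(0,1]$ such that an $m\times m'$ matrix $\bH$ of independent random signs, $m\le m'$, satisfies
\begin{equation}\label{sign}
\|\bw_S\|_1\le\tau\|\bw\|_1\quad\textrm{for all }\bw\in\mathcal{N}(\bH)\textrm{ and }\#S\le\beta(\tau)m/\log m'
\end{equation}
with probability tending to $1$ as $m\to\infty$. This follows from the restricted isometry property of $\bH$ \cite[Theorem~5.2]{Baraniuk} and from \cite[Lemma~2.2]{Candes}.

\begin{proof}
The constants are chosen in the following order. Put
\[
\tau=\eps/24,\qquad\kappa=\beta(\tau)/3,\qquad c=6/(1-\theta),\qquad b'=2\big(4c+6+(b+5)(c+4)\big).
\]
Let $t\ge3$ be given by Hypothesis~\ref{hyp} for the exponent $b'$. Put $r=\binom t2$ and $\eta=1/\lceil120r^2/\tau\rceil$, and let $D$ be given by Lemma~\ref{lem_exp} for $\eta$ and $\delta=1/r$. Finally, put
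\[
\beta_1=\beta\big(\eta/(2r)\big),\qquad\nu=\lceil6(r+1)D^{r+1}/\beta_1\rceil,\qquad k=\nu rD^{r-1}.
\]
We are given a graph on $n_0$ vertices. We put $n=rn_0^2$ and assume throughout that $n$ is large in terms of these constants.

\medskip\noindent\emph{Step 1: a linear system for cliques.}
Let $V_1,\dots,V_t$ be sets of vertices, to be chosen in Step 5. Call the two-element subsets of $[t]$ \emph{types} and number them $1,\dots,r$. A \emph{label} $a$ of type $\{\alpha,\alpha'\}$ is a choice of adjacent vertices $a(\alpha)\in V_\alpha$ and $a(\alpha')\in V_{\alpha'}$. Let $L_i$ be the set of labels of type $i$, and identify the disjoint union $L$ of these sets with a subset of $[n]$. Steps 1--4 assume that no $L_i$ is empty.

For $\bu\in\mathbb{R}^L$ put $\lambda(\bu)=\sum_{a\in L_1}u_a$. Let $\bB$ be the matrix whose rows are the $r-1$ \emph{balance} forms $\sum_{a\in L_i}u_a-\lambda(\bu)$, $i\ge2$, and the forms
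\[
\sum_{a\in L_i:\,a(\alpha)=\omega}u_a\ -\sum_{a\in L_{i'}:\,a(\alpha)=\omega}u_a,
\]
one for each vertex $\omega$ and each pair of types $i<i'$ with a common element $\alpha$. The entries of $\bB$ lie in $\{0,\pm1\}$, and each column has at most $2r-2$ nonzero entries.

A \emph{selection} is a vector in $\{0,1\}^L$ with exactly one $1$ in each $L_i$. A \emph{solution} is a selection in $\mathcal{N}(\bB)$. Solutions correspond bijectively to ordered $t$-cliques in $V_1\times\dots\times V_t$.

\medskip\noindent\emph{Step 2: the lifted system.}
Sample $G$, $Q$, $h_s$, and $f_s$ as in Lemma~\ref{lem_exp}. A \emph{node} is a tuple
\[
v=\big((s_j,q_j)_{j\in[r]},\ g\big)\in([D]\times[Q])^r\times G.
\]
Each node is declared \emph{open} or \emph{closed}, in a way specified in Step 5. A \emph{line} of type $i$ is a tuple $(a,(s_j,q_j)_{j\ne i},g)$ with $a\in L_i$. It has label $a$, and it passes through the $D$ nodes that have the same $(s_j,q_j)_{j\ne i}$ and whose remaining coordinates are
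\[
s_i=s,\qquad q_i=f_s(a),\qquad g+h_s(a)\qquad\qquad(s\in[D]).
\]
At most one line with a given label passes through a given node.

Let $\mathcal{L}$ be the set of lines. For $\bz\in\mathbb{R}^{\mathcal{L}}$ and a node $v$, define $\bz^v\in\mathbb{R}^L$ by letting $z^v_a$ be the entry of $\bz$ on the line through $v$ with label $a$, or $0$ if there is no such line. Let $\bE$ be the matrix whose rows compute $\bB\bz^v$ for every node $v$, and also $\lambda(\bz^v)$ for every closed node $v$. Then
\begin{equation}\label{Enorm}
\|\bE\bz\|_1\le2rD\|\bz\|_1.
\end{equation}

Suppose that $\bu^*$ is a solution, with labels $a_1,\dots,a_r$. For $g\in G$ define the \emph{cube}
\[
\Omega_g=\Big\{\Big(\big(s_j,f_{s_j}(a_j)\big)_{j\in[r]},\ g+\sum_{j=1}^rh_{s_j}(a_j)\Big):\ (s_1,\dots,s_r)\in[D]^r\Big\}.
\]
The cubes are pairwise disjoint. If only $s_i$ varies, the nodes of a cube trace out a line with label $a_i$. Let $\bxi\in\{0,1\}^{\mathcal{L}}$ be the indicator of the $rD^{r-1}$ lines obtained in this way from $\Omega_0$. Then $\bxi^v=\bu^*$ for $v\in\Omega_0$, and $\bxi^v={\bf 0}$ otherwise. In particular, $\bE\bxi={\bf 0}$ if all nodes of $\Omega_0$ are open. If there is no solution, there are no cubes and we put $\bxi={\bf 0}$.

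\medskip\noindent\emph{Step 3: the main estimate.}

\begin{claim}
Suppose that the conclusion of Lemma~\ref{lem_exp} holds. Suppose also that either there is no solution, or there is exactly one and at least half of the nodes of each $\Omega_g$, $g\ne0$, are closed. Let $T\subset\mathcal{L}$ with $\#T\le\#G/(n^2D^{r+1})$. Then there is a set $R$ of at most $(r+1)D^{r+1}\#T$ rows of $\bE$ such that every $\bz\in\mathbb{R}^{\mathcal{L}}$ satisfies
\begin{equation}\label{key}
\min_{\mu\in\mathbb{R}}\|(\bz-\mu\bxi)_T\|_1\le40r^2\Big(2\eta\|\bz\|_1+\frac1D\|(\bE\bz)_R\|_1\Big).
\end{equation}
\end{claim}

To prove the claim, let $Y$ consist of the nodes on the lines of $T$, together with every cube that contains such a node. Then $\#Y\le D^{r+1}\#T$, so at most $n\,\#Y\le\#G/n$ lines meet $Y$.

Fix a type $i$ and the coordinates $(s_j,q_j)_{j\ne i}$. The lines with these data are indexed by pairs $(a,g)$, and their node sets are copies of the sets $\Gamma(a,g)$. Apply Lemma~\ref{lem_exp} in each such class to the lines that meet $Y$. Each of these lines then \emph{owns} $(1-\eta)D$ of its nodes, and each node has at most one owner of each type.

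For $v\in Y$, let $\bu(v)\in\{0,1\}^L$ be the indicator of the labels of the owners of $v$. Let $e_v$ be the $\ell_1$ norm of $\bz^v$ outside these labels. A line that meets $Y$ fails to own only $\eta D$ of its nodes, so
\begin{equation}\label{esum}
\sum_{v\in Y}e_v\le\eta D\|\bz\|_1.
\end{equation}
For each $v\in Y$, put the following rows at $v$ into $R$: the balance rows; the row $\lambda(\bz^v)$, if $v$ is closed; and one row of $\bB$ that does not vanish on $\bu(v)$, if $\bu(v)$ is a selection but not a solution. These are at most $r+1$ rows, and they do not depend on $\bz$. Let $\rho_v$ be the sum of their absolute values at $\bz$, and put
\[
\lambda_v=\lambda(\bz^v),\qquad\Delta_v=2e_v+\rho_v.
\]

If $a$ is the label of the owner of type $i$, then $|z^v_a-\lambda_v|$ is at most the mass of the other labels of type $i$ plus the absolute value of the balance form of type $i$, which is taken as $0$ for $i=1$. Summing over the types gives
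\begin{equation}\label{local1}
\|\bz^v-\lambda_v\bu(v)\|_1\le\Delta_v.
\end{equation}
Moreover,
\begin{equation}\label{local2}
|\lambda_v|\le2\Delta_v\quad\textrm{if $v$ is closed or $\bu(v)$ is not a solution.}
\end{equation}
Indeed, if $v$ is closed then $|\lambda_v|\le\rho_v$. If some type has no owner then $|\lambda_v|\le e_v+\rho_v$. In the remaining case the chosen row ${\bf b}$ has entries in $\{0,\pm1\}$ and satisfies $|\langle{\bf b},\bu(v)\rangle|\ge1$, so $|\lambda_v|\le|\langle{\bf b},\bz^v\rangle|+\Delta_v$ by \eqref{local1}.

If $\bu(v)$ is the solution, then $q_j=f_{s_j}(a_j)$ for all $j$, so $v$ lies in a cube. Hence \eqref{local1} and \eqref{local2} give
\begin{equation}\label{offcube}
\|\bz^v\|_1\le3r\Delta_v\quad\textrm{if $v\in Y$ lies in no cube.}
\end{equation}

Now consider a cube $\Omega_g\subset Y$. Either $\bu(v)=\bu^*$, or \eqref{local2} applies and $\|\bu(v)-\bu^*\|_1\le2r$. In both cases
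\begin{equation}\label{oncube}
\|\bz^v-\lambda_v\bu^*\|_1\le5r\Delta_v\qquad(v\in\Omega_g).
\end{equation}
Let $\Ex$ denote the average over $\Omega_g$, and put $\mu_g=\Ex\lambda_v$. If the parameters $(s_1,\dots,s_r)$ of $v,v'\in\Omega_g$ differ only in $s_i$, the two nodes lie on a common line with label $a_i$. Then $z^v_{a_i}=z^{v'}_{a_i}$, and so
\[
|\lambda_v-\lambda_{v'}|\le|z^v_{a_i}-\lambda_v|+|z^{v'}_{a_i}-\lambda_{v'}|.
\]
Join two independent uniform nodes of $\Omega_g$ by changing $s_1,\dots,s_r$ one at a time. Every intermediate node is uniform, so by \eqref{oncube},
\begin{equation}\label{poincare}
\Ex|\lambda_v-\mu_g|\le2\,\Ex\sum_{i=1}^r|z^v_{a_i}-\lambda_v|\le10r\,\Ex\Delta_v.
\end{equation}
Together with \eqref{oncube} this yields
\begin{equation}\label{cube1}
\Ex\|\bz^v-\mu_g\bu^*\|_1\le15r^2\,\Ex\Delta_v.
\end{equation}
If $g\ne0$, at least half of the nodes are closed, and at these nodes $|\mu_g|\le|\lambda_v-\mu_g|+2\Delta_v$. By \eqref{poincare}, $|\mu_g|\le24r\,\Ex\Delta_v$, and therefore
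\begin{equation}\label{cube2}
\Ex\|\bz^v\|_1\le39r^2\,\Ex\Delta_v\qquad(g\ne0).
\end{equation}

Take $\mu=\mu_0$ if $\Omega_0\subset Y$, and $\mu=0$ otherwise. All $D$ nodes of each line of $T$ lie in $Y$, so \eqref{offcube}, \eqref{cube1}, and \eqref{cube2} give
\[
D\|(\bz-\mu\bxi)_T\|_1\le\sum_{v\in Y}\|\bz^v-\mu\bxi^v\|_1\le40r^2\sum_{v\in Y}\Delta_v.
\]
Since $\sum_{v\in Y}\rho_v=\|(\bE\bz)_R\|_1$, the claim follows from \eqref{esum}.

\medskip\noindent\emph{Step 4: the sensing matrix.}
We repeat each line $\nu$ times, which makes $\kappa$ independent of $t$, and then compress the rows. The columns of $\bA$ are indexed by $\mathcal{L}\times[\nu]$, so $N=\nu\,\#L\,(DQ)^{r-1}\#G$. Put $M=\lceil N^\theta\rceil$. Since $Q^r\le n$ and $(\#G)^{1-\theta}\ge n^6$, we have
\begin{equation}\label{sizes}
\#G\le N\le n^3\#G\le n^{c+4},\qquad N^\theta\le\#G/n^3.
\end{equation}
The number of rows of $\bE$ lies between $\#G$ and $n^2\#G\le N^2$.

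For $\bw\in\mathbb{R}^{\mathcal{L}\times[\nu]}$ define
\[
(\bSig\bw)_l=\sum_{j=1}^\nu w_{l,j},\qquad(\bF\bw)_{l,j}=\nu w_{l,j}-(\bSig\bw)_l.
\]
Then $\|\bSig\bw\|_1\le\|\bw\|_1$ and $\|\bF\bw\|_1\le2\nu\|\bw\|_1$. Let $\bH_1$ and $\bH_2$ be random sign matrices with $M-1$ rows in total and at least $M/3$ rows each, and put
\begin{equation}\label{matrix}
\bA=\begin{bmatrix}\bH_1\bE\bSig\\ \bH_2\bF\\ {\bf 1}^T\end{bmatrix},\qquad\by=(0,\dots,0,k)^T.
\end{equation}
The entries of $\bA$ are integers bounded by $\max(2rD,2\nu)$, so $\bA\in\mathcal{A}_\theta$. By \eqref{sign} and \eqref{Enorm}, with probability $1-o(1)$ the following hold for all $\bz$ and $\bw$:
\begin{align}
\bH_1\bE\bz={\bf 0},\quad\#R\le\beta_1M/(6\log N)\quad&\Longrightarrow\quad\|(\bE\bz)_R\|_1\le\eta D\|\bz\|_1,\label{H1}\\
\bH_2\bF\bw={\bf 0},\quad\#S\le K\quad&\Longrightarrow\quad\|(\bF\bw)_S\|_1\le2\tau\nu\|\bw\|_1.\label{H2}
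\end{align}

Assume \eqref{H1}, \eqref{H2}, and the hypotheses of the claim. Let $\bw$ be annihilated by the first two blocks of $\bA$, and put $\bz=\bSig\bw$. Let $T$ be the union of the support of $\bxi$ and the positions of the $\lceil K/\nu\rceil$ entries of $\bz$ that are largest in magnitude. Since $\kappa\le1/3$, we have $\#T\le M/(\nu\log N)$. By \eqref{sizes} the claim applies to $T$, and by the choice of $\nu$ its set $R$ is small enough for \eqref{H1}. So there is $\mu$ with
\begin{equation}\label{near}
\|(\bz-\mu\bxi)_T\|_1\le120r^2\eta\|\bz\|_1\le\tau\|\bz\|_1.
\end{equation}
For $\#S\le K$, the sum $\nu^{-1}\sum_{(l,j)\in S}|z_l|$ is a combination of the $|z_l|$ with coefficients in $[0,1]$ that add up to at most $K/\nu$. It is therefore at most $\|\bz_T\|_1$. With \eqref{H2} we obtain
\begin{equation}\label{repeat}
\|\bw_S\|_1\le2\tau\|\bw\|_1+\|\bz_T\|_1.
\end{equation}

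If $\bw\in\mathcal{N}(\bA)$, the entries of $\bz$ also sum to zero. Since $\bxi$ is nonnegative and supported in $T$, \eqref{near} gives
\[
\|\bz_{T^c}\|_1\ge\Big|\sum_{l\in T}z_l\Big|\ge|\mu|\,\|\bxi\|_1-\tau\|\bz\|_1\ge\|\bz_T\|_1-2\tau\|\bz\|_1.
\]
Thus $\|\bz_T\|_1\le(\frac12+\tau)\|\bz\|_1$, and $\|\bw_S\|_1\le(\frac12+3\tau)\|\bw\|_1$ by \eqref{repeat}. Consequently,
\[
\gamma(\ell_1,\bA,K)\le\frac{1+6\tau}{1-6\tau}\le1+\eps.
\]

Finally, suppose that there is a solution and that all nodes of $\Omega_0$ are open. Define $x^*_{l,j}=\xi_l$. This binary vector has exactly $k$ nonzero entries. It satisfies $\bE\bSig\bx^*={\bf 0}$ and $\bF\bx^*={\bf 0}$, so $\bA\bx^*=\by$. Note that $\bA$ and $\by$ are computed without knowledge of the solution.

\medskip\noindent\emph{Step 5: the reduction.}
We choose the sets $V_\alpha$ by the isolation method of Valiant and Vazirani \cite{VV}. Independently for each $\alpha\in[t]$, choose $j_\alpha$ uniformly from $\{0,\dots,\lceil\log_2n_0\rceil\}$, and put each vertex into $V_\alpha$ independently with probability $2^{-j_\alpha}$.

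Suppose that some ordered $t$-cliques have their first $\alpha-1$ vertices in $V_1,\dots,V_{\alpha-1}$, and that they all agree on these vertices. Let $m\ge1$ be the number of values taken by their $\alpha$th vertex. If $j_\alpha=\lceil\log_2m\rceil$, exactly one of these values lies in $V_\alpha$ with probability
\[
m2^{-j_\alpha}(1-2^{-j_\alpha})^{m-1}\ge1/(2e).
\]
By induction, if the graph has a $t$-clique, there is exactly one solution with probability $\Omega((\log n)^{-t})$.

Next, declare each node open independently with probability $\pi_0=2^{-\lceil4D^{-r}\log_2\#G\rceil}$. Then
\[
2^{-D^r}(\#G)^{-4}\le\pi_0^{D^r}\le(\#G)^{-4}.
\]
Given a unique solution, all nodes of $\Omega_0$ are open with probability $\pi_0^{D^r}$. Independently of this, the probability that some other cube has more than half of its nodes open is at most $\#G\cdot2^{D^r}\pi_0^{D^r/2}=o(1)$.

Suppose now that a decoder as in the theorem exists. One \emph{trial} makes all the random choices above and is abandoned if some $L_i$ is empty. Otherwise it runs the decoder on $(\bA,\by,k)$ for its allotted time. The trial accepts if the labels occurring in the support of the output form a solution.

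A graph without a $t$-clique is never accepted. Suppose that the graph has one. With probability $\Omega((\log n)^{-t}(\#G)^{-4})$ the solution is unique, $\Omega_0$ is open, and all assumptions of Step 4 hold. In that event $\bA$ satisfies \eqref{promise} and $\by=\bA\bx^*$, so the trial accepts with probability at least $2/3$. A trial therefore accepts with probability at least $n^{-4c-5}$, and one of $\lceil n^{4c+6}\rceil$ independent trials accepts with probability $1-o(1)$.

Each trial takes time $O(N^{b+5})$. By \eqref{sizes} the total time is $O(n_0^{b'})$, which contradicts the choice of $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_threshold}}
\label{ssec:threshold}

\begin{proof}
1) Lemma~\ref{lem_compare}.2) gives $\gamma(\ell_1,\bA,k)<1$.

2) Suppose that such a decoder runs in time $O(N^b)$ with $b\ge1$, and take $k$ from Theorem~\ref{thm_main}. For large $N$ we have $k\le K$ and $k/K\le(\log^2N)/M$. By Lemma~\ref{lem_compare}.1), every matrix that satisfies \eqref{promise} then satisfies \eqref{allp}. The decoder would succeed on all these matrices, contrary to Theorem~\ref{thm_main}.
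\end{proof}

\subsection{Proof of Theorem~\ref{thm_verify}}
\label{ssec:verify}

\begin{proof}
Use the constants and Steps 1--4 of Section~\ref{ssec:main} for a graph with at least one edge. Let every $V_\alpha$ be the whole vertex set, let every node be open, and replace the last row of \eqref{matrix} by zero.

If the graph has a $t$-clique, the vector $\bx^*$ built from any solution is a null vector with $k$ nonzero entries, so $\mathrm{Spark}(\bA)\le k$. If it has none, then with probability $1-o(1)$ the bounds \eqref{near} and \eqref{repeat} hold with $\bxi={\bf 0}$ for all $\bw\in\mathcal{N}(\bA)$. They give $\|\bw_S\|_1\le3\tau\|\bw\|_1$ for $\#S\le K$, so
\[
\gamma(\ell_1,\bA,K)\le3\tau/(1-3\tau)\le\eps.
\]
An algorithm that distinguishes the two cases in time $O(N^b)$ would thus detect $t$-cliques with bounded error in time $O(n_0^{b'})$, which contradicts the choice of $t$.
\end{proof}

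\section{Conclusion}
\label{sec:conclusion}

The null space constant $\gamma(\ell_p,\bA,k)$ has two thresholds. Exact recovery by $\ell_p$ minimization begins below $1$. Under Hypothesis~\ref{hyp} and for $M=\lceil N^\theta\rceil$, efficient recovery for all matrices begins only near $M^{p-1}$, where $\ell_1$ minimization already works. These are worst-case results, and they do not restrict algorithms designed for particular ensembles such as Gaussian matrices. They show that an efficient non-convex method must use more about the matrix than its null space constants in order to go substantially beyond this threshold. It remains open to obtain the same threshold from $\mathrm{NP}\ne\mathrm{RP}$, to close the logarithmic gap at fixed $p$, and to treat $M$ proportional to $N$, where hard signals must have growing sparsity.

\end{document}
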